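# A DIRECT PROOF OF AN ERROR REPRESENTATION IN OPTIMAL CONTROL WITH NORM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A short algebraic proof is given of the dual weighted residual formula of Kraft and Larsson for quadratic/linear optimal control of ordinary differential equations with pointwise bounds on the Euclidean norms of the state and the control. As in their theorem, solutions of the continuous and discrete optimality systems with continuous multipliers are assumed to be given. The two systems are tested with the error and added. This produces an identity without remainder, and the law of cosines turns it into their formula, with its misprints corrected.

*Key words and phrases.* dual weighted residual, finite element, error identity, complementarity, norm constraint.

## 1. INTRODUCTION

We study the error in the goal functional when a quadratic/linear control problem with the constraints $\|x(t)\|\le r_x$ and $\|u(t)\|\le r_u$ is discretized by finite elements in time. The main theorem of Kraft and Larsson [6, Theorem 4.2] expresses this error as a sum of seven weighted residuals and an explicit cubic remainder, provided that the continuous and discrete problems admit multipliers in the chosen spaces. Our purpose is to give a simpler proof under the same hypotheses.

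The proof in [6], the only one known to us, follows Becker and Rannacher [1] and Vexler and Wollner [9]. The error is written as an increment of an augmented Lagrangian in five variables, and then as an integral along a segment. The integral is evaluated by the trapezoidal rule. Since the Lagrangian is cubic, there is a quadrature error, which must be computed from the third derivative. There is also a contribution from the exact solution, because the two contact sets may differ.

For elliptic problems with affine inequality constraints, Günther and Hinze [2] and Günther, Hinze, and Tber [3] obtain error representations from the optimality systems themselves. Hintermüller and Hoppe [4, 5] identify the contribution of such constraints as a mismatch in complementarity. These works are the closest to ours in method, and we claim no novelty for combining the optimality conditions with the algebra of a quadratic goal functional. For admissible trial trajectories, see also [8, Proposition 3.2]. Testing two equations with each other's solutions is classical for eigenvalue problems, where the normalization acts like an active norm constraint and a similar cubic remainder occurs [7, Proposition 4].

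Our observation is that norm constraints cost nothing extra in such an argument. If the multipliers $\sigma$ and $\sigma_h$ vanish unless $\|w\|=r$ and $\|w_h\|=r$, respectively, then

$$(\sigma w+\sigma_h w_h)\cdot(w-w_h)=(\sigma-\sigma_h)(r^2-w\cdot w_h). \tag{1.1}$$

Each constraint therefore contributes a single product to the error. The four constraint residuals and the cubic remainder in [6] are the expansion of these two products. No Lagrangian, quadrature rule, or higher derivative enters the proof, and no result from the literature is used.

Sections 2 and 3 fix the notation and state the continuous and discrete optimality conditions. The theorem is proved in Section 4. Section 5 evaluates it in an example, which also shows why the statement printed in [6] needs two small corrections. Section 6 summarizes what the proof uses.

## 2. THE CONTINUOUS PROBLEM

2.1. **Data and function spaces.** The problem in [6] is to minimize

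$$\mathcal J(x,u)=\tfrac12\|x(0^-)-\bar x_0\|_{Q_0}^2+\tfrac12\|x(T^+)-\bar x_T\|_{Q_T}^2+\tfrac12\int_0^T\big(\|x-\bar x\|_Q^2+\|u-\bar u\|_R^2\big)\,\mathrm dt$$

over states $x(t)\in\mathbb R^d$ and controls $u(t)\in\mathbb R^m$ with

$$\dot x=Ax+Bu,\qquad I_0x(0^-)=x_0,\quad I_Tx(T^+)=x_T,\qquad \|x\|\le r_x,\quad\|u\|\le r_u.$$

A centered dot denotes the Euclidean scalar product, and $\|a\|_S^2=a\cdot Sa$. The weights $Q_0,Q_T,Q(t),R(t)$ are symmetric and positive definite, $I_0,I_T$ are diagonal with entries $0$ or $1$, and $A,B,Q,R,\bar x,\bar u$ are continuous in $t$.

An element $x$ of the space $\mathcal W$ consists of a piecewise $\mathcal C^1$ function $[0,T]\to\mathbb R^d$ with one-sided limits everywhere, and two independent values $x(0^-),x(T^+)\in\mathbb R^d$. Let $\hat{\mathcal W}$ be the affine subspace where the boundary conditions hold, and $\dot{\mathcal W}$ the linear subspace where they hold with zero data. Put

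$$\mathcal U=H^1([0,T],\mathbb R^m),\qquad \mathcal V=H^1([0,T],\mathbb R^d),\qquad \mathcal Z=\mathcal C([0,T],\mathbb R),$$

$$\mathcal K_x=\{x\in\hat{\mathcal W}:\|x(t^\pm)\|\le r_x\text{ for all }t\},\qquad \mathcal K_u=\{u\in\mathcal U:\|u(t)\|\le r_u\text{ for all }t\}.$$

We write $y=(x,u)$ and $\bar y=(\bar x,\bar u)$, with $\bar x(0^-)=\bar x_0$ and $\bar x(T^+)=\bar x_T$. Then

$$\mathcal J(y)=\tfrac12\langle y-\bar y,\,y-\bar y\rangle \tag{2.1}$$

for the symmetric bilinear form

$$\langle y,y'\rangle=x(0^-)\cdot Q_0x'(0^-)+x(T^+)\cdot Q_Tx'(T^+)+\int_0^T(x\cdot Qx'+u\cdot Ru')\,\mathrm dt,$$

where $y'=(x',u')$ is a second pair. The weak state equation is $\mathcal F(y,v)=0$ for all $v\in\mathcal V$, where

$$\mathcal F(y,v)=x(T^+)\cdot v(T)-x(0^-)\cdot v(0)-\int_0^T\big(x\cdot\dot v+(Ax+Bu)\cdot v\big)\,\mathrm dt$$

is bilinear in $y$ and $v$.

2.2. **Optimality conditions.** The letter $w$ will stand for either $x$ or $u$, also in subscripts, and $\sum_w$ denotes the sum over these two choices. For any $\chi=(x,u,z,\sigma_x,\sigma_u)\in\mathcal W\times\mathcal U\times\mathcal V\times\mathcal Z\times\mathcal Z$, define the residuals

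$$\begin{aligned}
\tilde\rho_x(\chi,\varphi)&=\langle y-\bar y,(\varphi,0)\rangle+\mathcal F((\varphi,0),z)+\int_0^T\sigma_x\,x\cdot\varphi\,\mathrm dt,&&\varphi\in\dot{\mathcal W},\\
\tilde\rho_u(\chi,\varphi)&=\langle y-\bar y,(0,\varphi)\rangle+\mathcal F((0,\varphi),z)+\int_0^T\sigma_u\,u\cdot\varphi\,\mathrm dt,&&\varphi\in\mathcal U,\\
\tilde\rho_z(\chi,\varphi)&=\mathcal F(y,\varphi),&&\varphi\in\mathcal V,\\
\tilde\rho_{\sigma_w}(\chi,\varphi)&=\tfrac12\int_0^T\varphi\,(\|w\|^2-r_w^2)\,\mathrm dt,&&\varphi\in\mathcal Z.
\end{aligned}$$

Each is linear in $\varphi$. Let $\mathcal Z_w$ consist of the functions in $\mathcal Z$ that vanish off the contact set $\{t:\|w(t)\|=r_w\}$. The optimality conditions [6, (4.3)] require that $\chi\in\mathcal K_x\times\mathcal K_u\times\mathcal V\times\mathcal Z_x\times\mathcal Z_u$, that $\sigma_x,\sigma_u\ge0$, and that

$$\begin{aligned}
\tilde\rho_x(\chi,\cdot)&=0\ \text{ on }\dot{\mathcal W},&\qquad \tilde\rho_u(\chi,\cdot)&=0\ \text{ on }\mathcal U,\\
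\tilde\rho_z(\chi,\cdot)&=0\ \text{ on }\mathcal V,&\qquad \tilde\rho_{\sigma_w}(\chi,\cdot)&=0\ \text{ on }\mathcal Z_w.
\end{aligned} \tag{2.2}$$

## 3. THE FINITE ELEMENT PROBLEM

3.1. **Discrete spaces.** Fix a partition of $[0,T]$. Let $\mathcal W_h\subset\mathcal W$ consist of the elements that are constant on each subinterval, with arbitrary values at $0^-$ and $T^+$. Let $\mathcal U_h,\mathcal V_h,\mathcal Z_h$ consist of the continuous piecewise linear functions in $\mathcal U,\mathcal V,\mathcal Z$. Set

$$\dot{\mathcal W}_h=\dot{\mathcal W}\cap\mathcal W_h,\quad \hat{\mathcal W}_h=\hat{\mathcal W}\cap\mathcal W_h,\quad \mathcal K_{x,h}=\mathcal K_x\cap\mathcal W_h,\quad \mathcal K_{u,h}=\mathcal K_u\cap\mathcal U_h.$$

Given $y_h=(x_h,u_h)$, let $\mathcal Z_{w,h}$ consist of the functions in $\mathcal Z_h$ that vanish off $\{t:\|w_h(t)\|=r_w\}$. The proof is the same for any convention about the contact sets at the finitely many jump points.

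3.2. **Discrete optimality conditions.** The conditions [6, (4.7)] require that

$$\chi_h=(x_h,u_h,z_h,\sigma_{x,h},\sigma_{u,h})\in\mathcal K_{x,h}\times\mathcal K_{u,h}\times\mathcal V_h\times\mathcal Z_{x,h}\times\mathcal Z_{u,h}$$

and that

$$\begin{aligned}
\tilde\rho_x(\chi_h,\cdot)&=0\ \text{ on }\dot{\mathcal W}_h,&\qquad \tilde\rho_u(\chi_h,\cdot)&=0\ \text{ on }\mathcal U_h,\\
\tilde\rho_z(\chi_h,\cdot)&=0\ \text{ on }\mathcal V_h,&\qquad \tilde\rho_{\sigma_w}(\chi_h,\cdot)&=0\ \text{ on }\mathcal Z_{w,h}.
\end{aligned} \tag{3.1}$$

No sign is prescribed for the discrete multipliers, and no relation between the continuous and discrete contact sets is assumed.

## 4. A POSTERIORI ERROR ANALYSIS

4.1. **The representation formula.** We state [6, Theorem 4.2] with two corrections. The weights of $\tilde\rho_x$ and $\tilde\rho_z$ are interchanged in the printed statement, and we pair them as in [6, Subsection 4.5]. We also make explicit that $\tilde x_h$ satisfies the boundary conditions, so that $x-\tilde x_h$ lies in the domain of $\tilde\rho_x(\chi_h,\cdot)$.

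**Theorem 4.1** (Kraft and Larsson). *Suppose that $\chi$ and $\chi_h$ satisfy the conditions of Subsections 2.2 and 3.2. Then, for all $\tilde x_h\in\hat{\mathcal W}_h$, $\tilde u_h\in\mathcal U_h$, $\tilde z_h\in\mathcal V_h$, $\tilde\sigma_{w,h}\in\mathcal Z_{w,h}$, and $\tilde\sigma_w\in\mathcal Z_w$,*

$$\begin{aligned}
\mathcal J(y)-\mathcal J(y_h)={}&\tfrac12\tilde\rho_x(\chi_h,x-\tilde x_h)+\tfrac12\tilde\rho_u(\chi_h,u-\tilde u_h)+\tfrac12\tilde\rho_z(\chi_h,z-\tilde z_h)\\
&+\tfrac12\sum_w\Big(\tilde\rho_{\sigma_w}(\chi_h,\sigma_w-\tilde\sigma_{w,h})+\tilde\rho_{\sigma_w}(\chi,\tilde\sigma_w-\sigma_{w,h})\Big)+\mathcal R,
\end{aligned} \tag{4.1}$$

*where*

$$\mathcal R=-\tfrac14\sum_w\int_0^T(\sigma_w-\sigma_{w,h})\|w-w_h\|^2\,\mathrm dt.$$

*Proof.* Since $x-x_h\in\dot{\mathcal W}$, (2.2) gives $\tilde\rho_x(\chi,x-x_h)+\tilde\rho_u(\chi,u-u_h)=0$. Adding the same two residuals at $\chi_h$, we get

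$$\begin{aligned}
\tilde\rho_x(\chi_h,x-x_h)+\tilde\rho_u(\chi_h,u-u_h)={}&\langle y+y_h-2\bar y,\,y-y_h\rangle+\mathcal F(y-y_h,\,z+z_h)\\
&+\sum_w\int_0^T(\sigma_ww+\sigma_{w,h}w_h)\cdot(w-w_h)\,\mathrm dt.
\end{aligned} \tag{4.2}$$

The first term on the right is the difference of squares $2\mathcal J(y)-2\mathcal J(y_h)$, by (2.1). The second is $-\tilde\rho_z(\chi_h,z)$, because $\mathcal F(y,z+z_h)=\mathcal F(y_h,z_h)=0$. In the third, $\sigma_w\|w\|^2=\sigma_wr_w^2$ and $\sigma_{w,h}\|w_h\|^2=\sigma_{w,h}r_w^2$ almost everywhere, so multiplying out gives (1.1). Hence

$$\begin{aligned}
2\mathcal J(y)-2\mathcal J(y_h)={}&\tilde\rho_x(\chi_h,x-x_h)+\tilde\rho_u(\chi_h,u-u_h)+\tilde\rho_z(\chi_h,z)\\
&+\sum_w\int_0^T(\sigma_w-\sigma_{w,h})(w\cdot w_h-r_w^2)\,\mathrm dt.
\end{aligned} \tag{4.3}$$

By the law of cosines,

$$w\cdot w_h-r_w^2=\tfrac12(\|w_h\|^2-r_w^2)+\tfrac12(\|w\|^2-r_w^2)-\tfrac12\|w-w_h\|^2.$$

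Inserting this in (4.3) and dividing by $2$ gives (4.1) for the choice $\tilde x_h=x_h$, $\tilde u_h=u_h$, $\tilde z_h=0$, $\tilde\sigma_{w,h}=\sigma_{w,h}$, $\tilde\sigma_w=\sigma_w$. Any other choice changes each weight by a function on which its residual vanishes, by (2.2) and (3.1). □

4.2. **The one-sided bound.** The same addition proves the other theorem of [6], namely [6, Theorem 4.1], where no multipliers for the inequality constraints are assumed to exist. Let $(y,z)\in\mathcal K_x\times\mathcal K_u\times\mathcal V$ and $(y_h,z_h)\in\mathcal K_{x,h}\times\mathcal K_{u,h}\times\mathcal V_h$. Suppose that $\mathcal F(y,\cdot)=0$ on $\mathcal V$, that $\mathcal F(y_h,\cdot)=0$ on $\mathcal V_h$, and that

$$\langle y-\bar y,\,y'-y\rangle+\mathcal F(y'-y,z)\ge0\qquad\forall y'\in\mathcal K_x\times\mathcal K_u.$$

Form $\chi$ and $\chi_h$ with $\sigma_w=\sigma_{w,h}=0$. The choice $y'=y_h$ gives $\tilde\rho_x(\chi,x-x_h)+\tilde\rho_u(\chi,u-u_h)\le0$, so (4.2) holds with $\ge$ in place of equality. Evaluating its right side as before, we obtain

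$$\mathcal J(y)-\mathcal J(y_h)\le\tfrac12\tilde\rho_x(\chi_h,x-x_h)+\tfrac12\tilde\rho_u(\chi_h,u-u_h)+\tfrac12\tilde\rho_z(\chi_h,z-\tilde z_h)\qquad\forall\tilde z_h\in\mathcal V_h.$$

## 5. AN EXAMPLE

This section is not needed for the proof.

5.1. **A problem with nonzero remainder.** Take $d=m=T=1$ and a mesh with one element. Let

$$A=B=0,\qquad Q_0=Q_T=Q=R=r_x=r_u=1,\qquad I_0=1,\quad I_T=0,\quad x_0=x_T=0,$$

$$\bar x_0=1,\qquad\bar x_T=0,\qquad \bar x(t)=2t-1,\qquad\bar u(t)=|8t-4|.$$

The optimality conditions hold for

$$\chi=\big(0,\ \min(\bar u,1),\ t-t^2,\ 0,\ \max(\bar u-1,0)\big),\qquad\chi_h=(0,1,0,0,1).$$

Indeed, $\dot z=-\bar x$, $z(1)=0$, and $u-\bar u+\sigma_uu=0$. For the discrete system, $\bar x$ is orthogonal to constants and $2-\bar u$ is orthogonal to affine functions.

Using $\int_0^1f(\bar u)\,\mathrm dt=\frac14\int_0^4f(s)\,\mathrm ds$, we find

$$\mathcal J(y)-\mathcal J(y_h)=-\tfrac1{24},\quad \tilde\rho_u(\chi_h,u-\tilde u_h)=-\tfrac5{24},\quad \tilde\rho_{\sigma_u}(\chi,\tilde\sigma_u-\sigma_{u,h})=\tfrac1{12},\quad\mathcal R=\tfrac1{48}.$$

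The other terms vanish, and (4.1) reads $-\frac1{24}=-\frac5{48}+\frac1{24}+\frac1{48}$.

5.2. **The two corrections.** If the formula defining $\tilde\rho_x$ is extended to all of $\mathcal W$, then in this example

$$\tilde\rho_x(\chi_h,\varphi)=-\varphi(0^-)-\int_0^1(2t-1)\varphi\,\mathrm dt.$$

With the printed weight $\varphi=z-\tilde z_h$, this equals $0$ for $\tilde z_h=0$ and $\frac16$ for $\tilde z_h=t$. With the weight $\varphi=x-\tilde x_h$ and an unrestricted $\tilde x_h\in\mathcal W_h$, it equals $\tilde x_h(0^-)$. Thus, if either correction were omitted, the right side of the representation would depend on an arbitrary function.

## 6. CONCLUSIONS

Given solutions of the two optimality systems, the formula of Kraft and Larsson follows from adding two tested equations, factoring by (1.1), and applying the law of cosines. Symmetry of the goal form and bilinearity of the state form are the only properties of these forms that are used. The final use of Galerkin orthogonality is the same as in [6], while the integration along a segment, the trapezoidal error formula, and the computation of its remainder are no longer needed.

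The intermediate identity (4.3) is itself an error representation, with one term for each constraint and no remainder. Like (4.1), it contains the exact solution, which must be approximated before the identity can serve as an estimator.
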